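\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ind}{\mathbf{1}}

\title{The Noise Tolerance of Metric-Optimized Example Weights:\\
Tight Bounds for Linear Classifiers with\\ Data-Independent or Principal-Component Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric-optimized example weights (MOEW) tune a few parameters of a weighting function so that a model trained with a standard loss does well on a different test metric. We study how much this can achieve when the metric is accuracy, the features lie in the unit ball, the classifiers are linear through the origin, and one of them has margin $\gamma$ on all but a fraction $\nu$ of the data. Without weights, convex losses are known to guarantee a fixed target error only up to $\nu=\Theta(\gamma)$. We prove that with $d$ weight parameters, on the best randomized embedding chosen independently of the data, the threshold is $\Theta(\min\{1,\gamma\sqrt d\})$. The impossibility result holds at once for all parameter values, all convex margin losses with a negative slope at zero, and all regularizers that are nondecreasing in the Euclidean norm. It extends to embeddings learned from $s$ examples, with $d+s$ in place of $d$. Random projections attain the threshold. For weights that depend on the label and the top $d$ principal components of the features, we show that the threshold is only $\Theta(\min\{1,\gamma+\gamma^2d\})$.
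\end{abstract}

\section{Introduction}

Classifiers are usually trained with a convex loss and judged by a metric that counts mistakes. The two can disagree badly. \citet{Zhao19} proposed \emph{metric-optimized example weights} (MOEW) as a remedy. Each training example receives a weight proportional to $\sigma(z(x,y)^\top\alpha)$, where $\sigma$ is the sigmoid and $z$ is a $d$-dimensional embedding, and $\alpha$ is chosen to optimize the metric on a validation set. Keeping $d$ small keeps both the validation set and the number of retrainings small.

Their analysis has two parts. Their Theorem~1 shows that optimal weights exist for certain metrics whose components are strictly convex and built from the training loss itself. Their Theorem~2 shows, under Lipschitz and tail assumptions, that $N$ validation examples identify the best $\alpha$ up to a loss of $O(\sqrt{d\log N/N})$. Neither says how good the best $\alpha$ is when training uses the hinge loss and the metric counts mistakes, as in their binary classification experiments.

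We study this question in the standard model for the gap between convex losses and accuracy. Some linear classifier has margin $\gamma$ on all but a fraction $\nu$ of the data, and that fraction is arbitrary. Unweighted convex training can then have error of order $\nu/\gamma$ \citep{LS11,BLSS12}. Weights that may depend freely on the distribution remove the factor $1/\gamma$ entirely. We show that $d$ weight parameters on a data-independent embedding reduce it by at most a factor of order $\sqrt d$, however well they are tuned (Theorem~\ref{thm:lower}). Random projections match this up to a constant at any fixed target error, and up to a factor $O(\sqrt{\ln(1/\nu)})$ at small noise rates (Theorem~\ref{thm:upper}). For principal components, which are what a linear autoencoder of the features learns, we give matching bounds that are in general worse (Theorem~\ref{thm:pca}). Table~\ref{tab:main} summarizes the results.

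\begin{table}[ht]
\centering
\caption{Order of the largest noise rate $\nu$ at which convex training of a linear classifier can guarantee a fixed error $\epsilon<1/2$, in the worst case over dimensions and distributions. All entries are capped at a constant.}
\label{tab:main}
\begin{tabular}{lll}
\toprule
Weights & Noise tolerance & Source\\
\midrule
Uniform & $\gamma$ & \citet{BLSS12}\\
Best data-independent embedding of dimension $d$ & $\gamma\sqrt d$ & Corollary~\ref{cor:tol}(i)\\
Best data-independent list of $T$ weightings & $\gamma\sqrt{\log T}$ & Corollary~\ref{cor:tol}(ii)\\
Label and top $d$ principal components & $\gamma+\gamma^2d$ & Corollary~\ref{cor:tol}(iii)\\
\bottomrule
\end{tabular}
\end{table}

A small example shows where $\sqrt d$ comes from. Place a positive and a negative example at distance $\beta$ on either side of a threshold. Far away, place a mislabeled example whose relative mass is a large multiple of $\beta$. A convex loss will give up one of the two nearby examples to reduce its loss on the distant one. Weights can prevent this by ranking the distant example below both nearby ones. Under another distribution, however, the same distant example lies next to the threshold and must be ranked high, so the weighting function has to guess. Now take $k$ copies of this problem in orthogonal subspaces, which reduces the margin to about $\beta/\sqrt k$. Once $k$ is a large multiple of $d$, no setting of $d$ parameters guesses well on many copies. The noise needed is about $\beta\approx\gamma\sqrt d$.

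\section{Related Work}

Our results connect two subjects: learned example weights, and the limits of convex surrogate losses.

On the first, reductions from complex metrics to weighted classification were developed by \citet{Koyejo14} and \citet{Narasimhan15}, among others. \citet{Zhao19} and \citet{Hiranandani21} treat black-box metrics. Recent work on tuning several hyperparameters bounds the error of selecting among the trained models \citep{Le26,Nguyen26}. We bound the error of the best trained model, which more validation data cannot reduce.

On the second, there are three relevant lines of work. (i) \emph{Lower bounds for unweighted losses.} \citet{LS11} and \citet{BLSS12} show that the factor $1/\gamma$ is unavoidable, and \citet{DLS14} extend this to kernel methods up to logarithmic factors. \citet{DKTZ20} give single distributions that defeat all convex losses. These bounds do not cover example weights tuned on the metric. (ii) \emph{Trading time for accuracy.} \citet{LS11} gain a factor $\sqrt{\log(1/\gamma)}$ in polynomial time with a nonlinear classifier, and \citet{BS12} give a general trade-off. \citet{DKM19} find a linear classifier with error $\rho\nu+\epsilon$ in time $(1/\epsilon)^{\tilde O(1/(\rho\gamma)^2)}$, up to polynomial factors. Under the randomized exponential time hypothesis, they show that constant $\rho$ requires time $2^{(1/\gamma)^{2-o(1)}}$. (iii) \emph{Outlier removal.} Weights computed from the whole training set make convex training robust under assumptions on the feature distribution \citep{ABL17,Shen24}.

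Our main contributions are the lower bounds. They concern only weighted convex training, but they are unconditional, allow infinite families of weights, and cover the whole range of ratios between a large constant and order $1/\gamma$. Their basic mechanism, a light distant example that outweighs heavy examples near the boundary, is due to \citet{LS10,LS11} and \citet{BLSS12}. The new step is to make it work against every member of a weight family at once.

The upper bounds adapt known ideas to example weights. They use random projection of margin classifiers \citep{AV06}, a Gaussian identity familiar from one-bit compressed sensing \citep{PV13}, and the spectral truncation of \citet{DKM19}. The number of candidates in Theorem~\ref{thm:upper} has the same form as the running time in that last paper, and we make no claim of a faster learning algorithm.

\section{Example Weights with a Surrogate Loss}

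\subsection{Overview}

An example is a pair $\xi=(x,y)$ with $x\in\R^D$, $\|x\|\le1$ and $y\in\{\pm1\}$. All norms are Euclidean. The \emph{margin} of $\xi$ under $\theta\in\R^D$ is $y\theta^\top x$. For a distribution $P$ on examples and $\gamma\in(0,1]$, let
\[
\err(\theta)=P(y\theta^\top x\le0),\qquad
\opt_\gamma(P)=\min_{\|\theta\|\le1}P(y\theta^\top x<\gamma).
\]
The test metric is the accuracy $1-\err(\theta)$. A zero margin counts as a mistake, as in \citet{BLSS12}.

A \emph{surrogate} is a convex function $L:\R\to\R$ that has a negative subgradient at $0$. The hinge, logistic, exponential and squared losses are surrogates. A \emph{regularizer} is a nondecreasing function $R:[0,\infty)\to[0,\infty]$ with $R(0)=0$. This includes ridge penalties, norm constraints and $R=0$. Given a positive weight function $w$, we say that $\theta$ is \emph{trained on $P$ with $w$} if it minimizes
\begin{equation}\label{eq:train}
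\E_P\big[w(x,y)\,L(y\theta^\top x)\big]+R(\|\theta\|)
\end{equation}
for some surrogate $L$ and some regularizer $R$. Training on a sample means using its empirical distribution in \eqref{eq:train}. Thus our lower bounds allow $L$ and $R$ to be tuned together with the weights. Our upper bounds use only the hinge loss $(1-t)_+$ with the constraint $\|\theta\|\le1/\gamma$, and hold for any choice of minimizer.

\subsection{Function Classes for the Weights}

Fix an embedding $z$ of examples into $\R^d$ and a positive baseline weighting $w_0$. The MOEW family is
\begin{equation}\label{eq:family}
\cW=\big\{\xi\mapsto c\,w_0(\xi)\,\sigma(z(\xi)^\top\alpha)\;:\;\alpha\in\R^d,\ c>0\big\}.
\end{equation}
We do not assume that $z$ is continuous or that $z$ and $\alpha$ are bounded. The lower bound depends only on how many ways a family can rank examples.

\begin{definition}
A family $\cW$ of positive functions has \emph{order dimension at most $d$} if there is a family $\widetilde\cW$ with two properties. Each $w\in\cW$ satisfies $\tilde w/2\le w\le\tilde w$ for some $\tilde w\in\widetilde\cW$. The sets $\{(\xi,\xi'):\tilde w(\xi)\ge\tilde w(\xi')\}$, for $\tilde w\in\widetilde\cW$, form a class of VC dimension at most $d$.
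\end{definition}

A list of $T$ arbitrary weight functions has order dimension at most $\lfloor\log_2T\rfloor$. The family \eqref{eq:family} has order dimension at most $6d$ (Lemma~\ref{lem:order} in the appendix).

\subsection{Choice of the Embedding}

A lower bound must limit what the embedding knows about $P$. If $\theta^*$ attains $\opt_\gamma(P)$, then the embedding $(y\theta^{*\top}x,1)$ gives error arbitrarily close to $\opt_\gamma(P)$ or below, by Lemma~\ref{lem:filter}. But computing this embedding already solves the learning problem.

\begin{definition}
A \emph{$(d,s)$-scheme} receives $s$ independent labeled examples from $P$ and an independent random seed. It returns a family $\cW$ of order dimension at most $d$.
\end{definition}

The scheme may know $D$, $\gamma$ and $\nu$, and may use unlimited computation. The case $s=0$ covers data-independent embeddings. The member of $\cW$ may afterwards be chosen with full knowledge of $P$, so every search procedure for $\alpha$ is covered.

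\section{Theoretical Analysis}

We first give the lower bound, then an embedding that attains it, and then the bounds for principal components. The appendix contains the proofs. We have not optimized the constants.

\subsection{Limits of Example-weighting}

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1/2)$ and $C_\delta=48\lceil9/\delta\rceil^3$. Let $d\ge1$ and $s\ge0$ be integers, and suppose that
\[
\nu_0:=C_\delta\,\gamma\sqrt{d+s}\le\delta,\qquad D\ge C_\delta(d+s),\qquad 0<\nu\le\nu_0 .
\]
For every $(d,s)$-scheme there is a finitely supported $P$ with $\opt_\gamma(P)\le\nu$ such that the following holds with probability at least $1-e^{-(d+s)}$. For every $w\in\cW$ and every $\theta$ trained on $P$ with $w$,
\[
\err(\theta)\;\ge\;\Big(\frac12-\delta\Big)\frac{\nu}{C_\delta\,\gamma\sqrt{d+s}} .
\]
For $\zeta\in(0,1)$, the same holds with probability at least $1-e^{-(d+s)}-\zeta$ for training on $n$ independent examples from $P$, provided that $n\ge\nu^{-1}C_\delta(d+s)\ln\big(C_\delta(d+s)/\zeta\big)$.
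\end{theorem}

At $\nu=\nu_0$, every model that the family can produce has error at least $1/2-\delta$. A guarantee of error $O(\nu)$ therefore needs $d+s=\Omega(1/\gamma^2)$. For a data-independent embedding, the generalization bound of \citet{Zhao19} then calls for $\Omega(1/\gamma^2)$ validation examples. At fixed accuracy, this order of examples is statistically enough to learn the classifier from the validation set alone \citep{BM02}.

Under covariate shift, the theorem also applies to embeddings fitted to unlimited training data, including nonlinear autoencoders. All the hard distributions are supported in one finite set of examples, in which each $x$ has a single label. Let the training distribution $Q$ be uniform on this set, and let $P$ be the test distribution. Since $Q$ is fixed, a scheme may depend on it arbitrarily. Suppose the learner is also given the exact importance weights $P/Q$ and multiplies $w$ by them. Its objective is then \eqref{eq:train}, and the bound applies. Here the test support is a proper subset of the training support, whereas \citet{Zhao19} assume that the two are equal.

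\subsection{Random Projections}

Let $G$ be a $d\times D$ matrix with independent standard Gaussian entries. For $\epsilon\in(0,1/e]$, put $\tau=\sqrt{\pi\ln(1/\epsilon)/d}$ and
\[
z(x,y)=(yGx,\,1)\in\R^{d+1},\qquad
\cA=\Big\{\Big(\frac{\sqrt{\pi/2}}{d\tau}\,v,\;1-\frac\gamma\tau\Big):v\in\{\pm1\}^d\Big\}.
\]
For each $\alpha\in\cA$, let $\hat\theta(\alpha)$ minimize the hinge loss with weights $\sigma(z^\top\alpha)$ on $n$ training examples, subject to $\|\theta\|\le1/\gamma$. Let $\hat\alpha\in\cA$ minimize the error of $\hat\theta(\alpha)$ on $N$ validation examples. All examples are drawn independently from $P$.

\begin{theorem}\label{thm:upper}
If $\opt_\gamma(P)\le\nu$, then in expectation over $G$ and the two samples,
\[
\E\big[\err(\hat\theta(\hat\alpha))\big]\;\le\;\nu+\epsilon+\frac{10\,\nu}{\gamma}\sqrt{\frac{\ln(1/\epsilon)}{d}}+\frac4{\gamma\sqrt n}+\sqrt{\frac dN}.
\]
The last two terms can be dropped if training and validation use $P$ itself.
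\end{theorem}

The last term is the familiar cost of a large embedding, and the third term is the cost of a small one. For $\nu\le1/e$ we may take $\epsilon=\nu$. The first three terms then match Theorem~\ref{thm:lower}, in its range and with $s=0$, up to a factor $O(\sqrt{\ln(1/\nu)})$.

\subsection{Principal Components}

\citet{Zhao19} obtain their embedding from an autoencoder, and suggest that other embeddings may be better. We analyze the linear case, with the features encoded and the label kept exactly. Let $\Pi$ be the orthogonal projection onto the span of $d$ leading eigenvectors of $\E_P[xx^\top]$. This is the subspace retained by an optimal linear autoencoder with squared loss \citep{BH89}. It depends on all of $P$, so Theorem~\ref{thm:lower} does not apply.

\begin{theorem}\label{thm:pca}
Let $d\ge1$, $\nu\in(0,1]$ and $\Gamma=\gamma\max\{1,\sqrt{\nu d}\}$.
\begin{enumerate}
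\item[(a)] Suppose $\opt_\gamma(P)\le\nu$, and let $z(x,y)=(y\Pi x,1)$. There is an $\alpha$ such that every minimizer $\theta$ of the hinge loss on $P$ with weights $\sigma(z^\top\alpha)$, subject to $\|\theta\|\le1/\gamma$, satisfies $\err(\theta)\le2\nu+6\nu/\Gamma$.
\item[(b)] Suppose $\delta\in(0,1/2)$ and $\Gamma\le\delta^{3/2}/5$. In some dimension $D$ there is a finitely supported $P$ with $\opt_\gamma(P)\le\nu$ and the following property. For every positive $w$ that depends only on $(\Pi x,y)$, every $\theta$ trained on $P$ with $w$ satisfies
\[
\err(\theta)\ge\Big(\frac12-\delta\Big)\min\Big\{1,\frac{\sqrt\delta}{5}\cdot\frac\nu\Gamma\Big\}.
\]
\end{enumerate}
\end{theorem}

When $\Gamma$ is below a small constant, the worst-case error is therefore $\Theta(\min\{1,\nu/\Gamma\})$. In particular, up to $1/\nu$ principal components improve on uniform weights by at most a constant factor in the worst case.

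\subsection{Noise Tolerance}

Fix a target error $\epsilon\in(0,1/2)$. A rule for choosing $\cW$ \emph{tolerates} $\nu$ if the following holds in every dimension and for every $P$ with $\opt_\gamma(P)\le\nu$. With probability at least $1/2$, some $\theta$ trained on $P$ with some $w\in\cW$ has $\err(\theta)\le\epsilon$. The \emph{noise tolerance} of a class of rules is the supremum of the $\nu\in[0,1]$ tolerated by a rule in the class.

\begin{corollary}\label{cor:tol}
Up to constants that depend only on $\epsilon$, the noise tolerance is
\begin{enumerate}
\item[(i)] $\min\{1,\gamma\sqrt d\}$ for the families \eqref{eq:family} with $d\ge2$, where $z$ and $w_0$ may be random and are either independent of $P$ or learned from at most $d$ examples;
\item[(ii)] $\min\{1,\gamma\sqrt{\log T}\}$ for random lists of $T\ge2$ weight functions chosen independently of $P$;
\item[(iii)] $\min\{1,\gamma+\gamma^2d\}$ for weights that depend only on $(\Pi x,y)$.
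\end{enumerate}
\end{corollary}

For instance, at $d\approx1/\gamma$ a random projection tolerates noise of order $\sqrt\gamma$, while principal components tolerate only order $\gamma$.

\section{Conclusions}

For large-margin linear classification, we determined the noise tolerance of example weights built on data-independent embeddings and on principal components. In the first case $d$ parameters gain a factor of order $\sqrt d$ over uniform weights, until the tolerance is constant. No choice of convex margin loss, norm regularizer or search procedure gains more. In the second case the gain begins only at $d\approx1/\gamma$. These are worst-case statements, and they are compatible with large gains on particular datasets.

Two questions remain open. The first is whether the factor $\sqrt{\ln(1/\nu)}$ between Theorems~\ref{thm:lower} and~\ref{thm:upper} is needed at small noise rates. The second is what can be achieved by a nonlinear embedding fitted to unlimited unlabeled data from the test distribution. Our lower bounds do not cover such embeddings, nor a nonlinear autoencoder of $(x,y)$ fitted to a full training set drawn from the test distribution. They also do not cover weights that depend on previously trained models.

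\section{Appendix}

\subsection{Preliminaries}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] A class of VC dimension at most $d$ induces at most $(eH/d)^d$ patterns on $H\ge d$ points. This is Sauer's lemma \citep[Chapter~6]{SB14}.
\item[(F2)] The sets $\{(a,c)\in\R^d\times\R:a^\top\alpha+c\ge0\}$, for $\alpha\in\R^d$, form a class of VC dimension at most $d$ \citep{WD81}.
\item[(F3)] If $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\lambda^2$ and $\Pr(f<\E f-\tau)\le e^{-\tau^2/(2\lambda^2)}$ for $\tau>0$ \citep[Chapters~3 and~5]{BLM13}.
\item[(F4)] Suppose $\|x\|\le1$ and each $\varphi_{x,y}:\R\to\R$ is $1$-Lipschitz with $|\varphi_{x,y}(0)|\le1$. Let $\hat\E$ be the average over $n$ independent examples. Then $\E\sup_{\|\theta\|\le B}(\E-\hat\E)[\varphi_{x,y}(\theta^\top x)]\le2B/\sqrt n$ \citep[Chapter~26]{SB14}.
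\item[(F5)] For $T$ fixed functions $f_i$ with values in $[0,1]$ and $N$ independent examples, $\E\max_i(\E-\hat\E)[f_i]\le\sqrt{\ln T/(2N)}$ \citep[Chapter~2]{BLM13}.
\end{enumerate}

\begin{lemma}\label{lem:order}
The family \eqref{eq:family} has order dimension at most $6d$.
\end{lemma}

\begin{proof}
Since $\frac12e^{\min(t,0)}\le\sigma(t)\le e^{\min(t,0)}$, we may take $\tilde w=c\,w_0\exp(\min(z^\top\alpha,0))$. Fix a pair $(\xi,\xi')$, and write $t=z(\xi)^\top\alpha$, $t'=z(\xi')^\top\alpha$ and $\kappa=\ln(w_0(\xi)/w_0(\xi'))$. Then $\tilde w(\xi)\ge\tilde w(\xi')$ if and only if
\[
(t+\kappa\ge t'\text{ and }\kappa\ge t')\quad\text{or}\quad(t+\kappa\ge0\text{ and }\kappa\ge0).
\]
This is determined by three affine inequalities in $\alpha$. By (F1) and (F2), any $6d$ pairs receive at most $(18e)^d<2^{6d}$ patterns, so they are not shattered.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

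\paragraph{The distributions.} Set
\[
d'=d+s,\quad m=\lceil9/\delta\rceil,\quad k=m^2d',\quad\beta=3\gamma\sqrt k,\quad\eta=32m\beta,\quad p=\nu/\nu_0 .
\]
Then $\nu_0=16m^2\beta=m\eta/2$. Since $\nu_0\le\delta$, we have $\beta\le1/(4m)$ and $\eta<1$. Put $Z=2+(m-1)\eta$, so that $2\le Z\le2+2\delta$.

Choose orthonormal vectors $u_0,u_1,v_1,\dots,u_k,v_k$, which is possible because $D\ge2k+1$. For $1\le b\le k$, we call the span of $u_b$ and $v_b$ \emph{block $b$}. Define
\[
x_b(a)=\frac{u_b+av_b}{\sqrt2},\qquad a_i=\frac{i-1/2}{m},\qquad
\xi^\pm_{b,i}=\big(x_b(a_i\pm\beta),\,\pm1\big)\qquad(1\le i\le m).
\]
All positions $a_i\pm\beta$ lie in $(0,1)$, so these features have norm at most $1$.

Let $J\in\{1,\dots,m\}^k$. The two \emph{heavy examples} of block $b$ are $\xi^+_{b,J_b}$ and $\xi^-_{b,J_b}$. Its $m-1$ \emph{outliers} are $\xi^+_{b,i}$ for $i<J_b$ and $\xi^-_{b,i}$ for $i>J_b$. The distribution $P_J$ returns $(u_0,+1)$ with probability $1-p$. Otherwise it picks a uniformly random block, and returns each of its heavy examples with probability $1/Z$ and each of its outliers with probability $\eta/Z$.

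The vector $u_0+\sum_b(v_b-a_{J_b}u_b)$ has squared norm at most $2k+1\le3k$. It has margin $\beta/\sqrt2$ on every heavy example and margin $1$ on $(u_0,+1)$. After normalization these margins are at least $\beta/\sqrt{6k}\ge\gamma$. Hence
\[
\opt_\gamma(P_J)\le p(m-1)\eta/Z\le p\nu_0=\nu .
\]

\paragraph{One block.} The next lemma is the only place where the loss and the regularizer enter.

\begin{lemma}\label{lem:block}
Let $q$ be a nonnegative function on the support of $P_J$, and let $\theta$ minimize
\[
\sum_{(x,y)}q(x,y)L(y\theta^\top x)+R(\|\theta\|)
\]
for a surrogate $L$ and a regularizer $R$. Suppose block $b$ has a heavy example $\xi$ and an outlier $\xi'$ with $q(\xi')>4m\beta\,q(\xi)$. Then $\theta$ misclassifies at least one heavy example of block $b$.
\end{lemma}

\begin{proof}
Write $j=J_b$. For any $c\in[a_j-\beta,a_j+\beta]$, every outlier $(x_b(a),y)$ of the block satisfies
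\begin{equation}\label{eq:outlier}
y(a-c)\le-\frac1m+2\beta\le-\frac1{2m}.
\end{equation}
Suppose both heavy examples have positive margin. Then the component of $\theta$ in block $b$ is $\lambda(v_b-cu_b)$ for some $\lambda>0$ and $c\in(a_j-\beta,a_j+\beta)$. By \eqref{eq:outlier}, every outlier of the block has negative margin under $\theta$.

Let $\bar a\in\{a_j-\beta,a_j+\beta\}$ be the position of the heavy example other than $\xi$. Put $r=\sqrt2\,(v_b-\bar au_b)$, so that $r^\top x_b(a)=a-\bar a$. Replacing $\theta$ by $\theta-tr$, with $t>0$, has three effects on the margins:
\begin{itemize}
\item the margin of $\xi$ falls by $2\beta t$;
\item the margin of each outlier in the block rises by at least $t/(2m)$, by \eqref{eq:outlier};
\item all other margins are unchanged.
\end{itemize}
For small $t$, no margin changes sign.

Let $-g<0$ be a subgradient of $L$ at $0$. By convexity, chords of $L$ have slope at least $-g$ on $[0,\infty)$ and at most $-g$ on $(-\infty,0]$. So the loss of $\xi$ rises by at most $2\beta tg$, and the loss of each outlier in the block falls by at least $tg/(2m)$. The weighted sum changes by at most
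\[
tg\Big(2\beta\,q(\xi)-\frac{q(\xi')}{2m}\Big)<0 .
\]
Also $\theta^\top r=\sqrt2\lambda(1+c\bar a)>0$, so $\|\theta-tr\|<\|\theta\|$ for small $t$, and the regularizer does not increase. The minimum value is finite because the objective is finite at $0$. This contradicts the optimality of $\theta$.
\end{proof}

\paragraph{Counting the guesses.} Draw $J$ uniformly, and run the scheme on $s$ examples from $P_J$. Call a block \emph{unseen} if it contains none of them. The probability that an example falls in block $b$ does not depend on $J$, and its law within the block depends only on $J_b$. Condition on the $s$ examples and the seed. Then $\cW$ and $\widetilde\cW$ are fixed, while the $J_b$ of the unseen blocks remain independent and uniform.

For $\tilde w\in\widetilde\cW$, define its \emph{guess} $I_b(\tilde w)$ to be the smallest $i$ that maximizes
\[
V_{b,i}=\min\{\tilde w(\xi^+_{b,i}),\ \tilde w(\xi^-_{b,i})\}.
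\]
The vector $I(\tilde w)$ is determined by comparing $\tilde w$ on the $4m^2k=4m^4d'$ ordered pairs of examples that lie in a common block. The comparisons have VC dimension at most $d\le d'$. By (F1), there are at most $(4em^4)^{d'}$ guess vectors.

Let $h=8k/m=8md'$. A fixed vector agrees with $J$ on at least $h$ unseen blocks with probability at most
\[
\binom khm^{-h}\le\Big(\frac{ek}{hm}\Big)^h=\Big(\frac e8\Big)^h\le e^{-8md'}.
\]
Let $\mathcal G$ be the event that every guess vector agrees with $J$ on fewer than $h$ unseen blocks. By a union bound, $\mathcal G$ fails with probability at most $(4em^4e^{-8m})^{d'}\le e^{-d'}$. Remove the conditioning and average over $J$. There is then a fixed $J$ for which $\mathcal G$ has probability at least $1-e^{-d'}$ over the examples and the seed. We take $P=P_J$.

\paragraph{The error.} Assume $\mathcal G$. Take $w\in\cW$, and choose $\tilde w\in\widetilde\cW$ with $\tilde w/2\le w\le\tilde w$. At most $s\le k/m$ blocks are seen, so at least $(1-9/m)k\ge(1-\delta)k$ blocks have $I_b(\tilde w)\ne J_b$.

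Consider such a block, and put $i=I_b(\tilde w)$. One of $\xi^+_{b,i}$ and $\xi^-_{b,i}$ is an outlier; call it $\xi'$. Let $\xi$ be a heavy example with $\tilde w(\xi)=V_{b,J_b}$. Then $\tilde w(\xi')\ge V_{b,i}\ge V_{b,J_b}=\tilde w(\xi)$, and so $w(\xi')\ge w(\xi)/2$. With $q=wP$ this gives
\begin{equation}\label{eq:ratio}
q(\xi')/q(\xi)\ge\eta/2=16m\beta .
\end{equation}
By Lemma~\ref{lem:block}, every $\theta$ trained with $w$ misclassifies a heavy example in each such block. Therefore
\[
\err(\theta)\ge(1-\delta)k\cdot\frac p{kZ}\ge\frac{p(1-\delta)}{2(1+\delta)}\ge\Big(\frac12-\delta\Big)\frac{\nu}{\nu_0}.
\]

\paragraph{A finite training set.} The blocks contain $k(m+1)\le2m^3d'$ atoms of $P$. Each has mass at least $p\eta/(3k)=2\nu/(3m^3d')$. By the multiplicative Chernoff bound, all their empirical masses lie between $1/2$ and $3/2$ times their true masses, except with probability
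\[
4m^3d'\exp\big(-n\nu/(18m^3d')\big)\le\zeta .
\]
When they do, passing to empirical masses reduces the ratio in \eqref{eq:ratio} by a factor of at most $3$. The ratio still exceeds $4m\beta$, and the same argument applies. \qed

\paragraph{Remarks.} The proof uses only optimality within each block. It therefore also covers unregularized logistic regression, where the coefficient of $u_0$ may diverge. If $R=0$, an intercept may be added, since within a block it only shifts the coefficient of $u_b$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\theta^*$ be a unit vector whose margin $\mu=y\theta^{*\top}x$ satisfies $P(\mu<\gamma)\le\nu$. Such a vector exists because scaling up a vector cannot increase its margin error. The next lemma turns any estimate of $\mu$ into useful weights.

\begin{lemma}\label{lem:filter}
Let $f$ be a bounded measurable function of the example, and let $\tau>0$. Put
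\[
\Delta=f-\mu,\qquad w=\sigma\Big(\frac{f-\gamma+\tau}{\tau}\Big),\qquad F(\theta)=\E_P\big[w\,(1-y\theta^\top x)_+\big].
\]
Then every $\theta$ satisfies
\[
\err(\theta)\le\nu+P(\Delta<-\tau)+\frac2\gamma\Big(2\tau\nu+\E_P\big[|\Delta|\,\ind(\mu<\gamma)\big]\Big)+2\big(F(\theta)-F(\theta^*/\gamma)\big).
\]
\end{lemma}

\begin{proof}
A misclassified example has hinge loss at least $1$, so $\err(\theta)\le P(w<1/2)+2F(\theta)$. If $w<1/2$, then $f<\gamma-\tau$, so either $\mu<\gamma$ or $\Delta<-\tau$. This gives the first two terms.

Put $t=(\gamma-\tau-f)/\tau$. Then $w=\sigma(-t)$ and $\gamma-\mu=\tau t+\tau+\Delta$. Since $t\sigma(-t)\le1$ and $w\le1$, we get $w(\gamma-\mu)\le2\tau+|\Delta|$. Hence
\[
F(\theta^*/\gamma)=\frac1\gamma\E_P\big[w(\gamma-\mu)\ind(\mu<\gamma)\big]\le\frac1\gamma\Big(2\tau\nu+\E_P\big[|\Delta|\,\ind(\mu<\gamma)\big]\Big).\qedhere
\]
\end{proof}

Let $g_1,\dots,g_d$ be the rows of $G$. Let $\alpha^\circ\in\cA$ be the candidate with $v_i=\sign(g_i^\top\theta^*)$. Its weights are those of Lemma~\ref{lem:filter} with
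\[
f(x,y)=\frac{\sqrt{\pi/2}}d\sum_{i=1}^d\sign(g_i^\top\theta^*)\,g_i^\top(yx).
\]
Fix an example, and write $yx=\mu\theta^*+x_\perp$ with $x_\perp$ orthogonal to $\theta^*$. As a function of $G$, the value $f(x,y)$ has the law of
\[
\frac{\sqrt{\pi/2}}d\sum_{i=1}^d\big(\mu|A_i|+\|x_\perp\|B_i\big),
\]
where the $A_i$ and $B_i$ are independent standard Gaussians. This expression has mean $\mu$. It is $\sqrt{\pi/(2d)}$-Lipschitz in $(A,B)$, because $\mu^2+\|x_\perp\|^2\le1$. By (F3),
\[
\Pr\nolimits_G(\Delta<-\tau)\le e^{-d\tau^2/\pi}=\epsilon,\qquad\E_G|\Delta|\le\sqrt{\pi/(2d)} .
\]

The weights of $\alpha^\circ$ are at most $1$ and do not depend on the training sample, and $\theta^*/\gamma$ is feasible. So (F4) gives $\E[F(\hat\theta(\alpha^\circ))-F(\theta^*/\gamma)]\le2/(\gamma\sqrt n)$. Taking expectations in Lemma~\ref{lem:filter} and using Fubini's theorem,
\[
\E\big[\err(\hat\theta(\alpha^\circ))\big]\le\nu+\epsilon+\frac{\nu}{\gamma\sqrt d}\Big(4\sqrt{\pi\ln(1/\epsilon)}+\sqrt{2\pi}\Big)+\frac4{\gamma\sqrt n}.
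\]
The expression in parentheses is at most $10\sqrt{\ln(1/\epsilon)}$, since $\ln(1/\epsilon)\ge1$.

Finally, condition on $G$ and the training sample. The validation error of $\hat\theta(\hat\alpha)$ is at most that of $\hat\theta(\alpha^\circ)$, and the latter has mean $\err(\hat\theta(\alpha^\circ))$. By (F5) with $T=2^d$, selecting $\hat\alpha$ adds at most $\sqrt{d/N}$ to the expected error. If $P$ replaces the two samples, neither sampling term arises. \qed

\subsection{Proof of Theorem~\ref{thm:pca}}

\paragraph{Proof of (a).} Keep the notation $\theta^*$ and $\mu$. First let $\nu d\le1$, so that $\Gamma=\gamma$, and take $\alpha=0$. The weights are constant. The error is at most the expected hinge loss of $\theta^*/\gamma$, which is at most $\nu(1+1/\gamma)$.

Now let $\nu d>1$. Apply Lemma~\ref{lem:filter} with $f=y\theta^{*\top}\Pi x$ and $\tau=1/\sqrt{\nu d}$. These weights have the form $\sigma(z^\top\alpha)$. The matrix $\E_P[xx^\top]$ has trace at most $1$, so its eigenvalues beyond the first $d$ are at most $1/d$. Hence $\E_P\Delta^2\le1/d$. Markov's inequality gives $P(\Delta<-\tau)\le\nu$, and the Cauchy--Schwarz inequality gives $\E_P[|\Delta|\ind(\mu<\gamma)]\le\sqrt{\nu/d}$. A minimizer has $F(\theta)\le F(\theta^*/\gamma)$, so
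\[
\err(\theta)\le2\nu+\frac6\gamma\sqrt{\frac\nu d}=2\nu+\frac{6\nu}\Gamma .
\]

\paragraph{Proof of (b).} We add decoy examples that occupy the leading principal components. Set
\[
k=\lfloor8\nu d/\delta\rfloor+1,\qquad\beta=\gamma\sqrt{2k},\qquad p=\min\{1-\delta,\ \nu/\beta\},\qquad m=\lceil2d/\delta\rceil .
\]
Since $k\le(9/\delta)\max\{1,\nu d\}$, we have $\beta\le5\Gamma/\sqrt\delta\le\delta$.

Take an orthonormal basis consisting of $v_0,\dots,v_k$, of $u_1,\dots,u_d$, and of $r_{b,l}$ for $1\le b\le k$ and $1\le l\le m$. Draw a vector $\bar x$ as follows, with all indices and signs uniform.
\begin{itemize}
\item With probability $1-p$, let $\bar x=\beta v_0\pm u_i/2$. These are the decoys.
\item With probability $p$, pick a block $b\in\{1,\dots,k\}$. Let $\bar x=-v_b$ with probability $\beta$, and let $\bar x=\beta v_b\pm r_{b,l}/2$ otherwise.
\end{itemize}
Let $y$ be an independent uniform sign, and put $x=y\bar x$. Then $\|x\|\le1$, and the margin of the example is $\theta^\top\bar x$. The unit vector $\sum_{b=0}^kv_b/\sqrt{k+1}$ has margin $\beta/\sqrt{k+1}\ge\gamma$ unless $\bar x=-v_b$ for some $b$. So $\opt_\gamma(P)\le p\beta\le\nu$.

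The matrix $\E_P[xx^\top]$ is diagonal in this basis. Each $u_i$ has eigenvalue $(1-p)/(4d)\ge\delta/(4d)$. Each $v_b$ with $b\ge1$ has eigenvalue at most $2p\beta/k\le2\nu/k<\delta/(4d)$. Each $r_{b,l}$ has eigenvalue at most $1/(4m)<\delta/(4d)$. The range of $\Pi$ therefore lies in the span of $v_0,u_1,\dots,u_d$, and $\Pi x=0$ for every example that is not a decoy. On those examples $w$ depends only on $y$. Since $y$ is independent of $\bar x$, block $b$ contributes a positive multiple of $\E[L(\theta^\top\bar x)\mid b]$ to \eqref{eq:train}.

Let $-g<0$ be a subgradient of $L$ at $0$. We have $\E[\bar x\mid b]=((1-\beta)\beta-\beta)v_b=-\beta^2v_b$, so
\[
\E[L(\theta^\top\bar x)\mid b]\ge L(0)+g\beta^2\,\theta^\top v_b .
\]
Suppose $\theta^\top v_b>0$. Setting the coordinates of $\theta$ along $v_b,r_{b,1},\dots,r_{b,m}$ to zero strictly lowers the left side, to $L(0)$. It changes no other loss term and does not increase the norm. Hence a trained $\theta$ has $\theta^\top v_b\le0$ for all $b\ge1$.

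The margins of $\beta v_b+r_{b,l}/2$ and $\beta v_b-r_{b,l}/2$ then have a nonpositive sum, so at least one of the two is misclassified. Thus
\[
\err(\theta)\ge\frac{p(1-\beta)}2\ge\frac{1-\delta}2\min\Big\{1-\delta,\frac{\sqrt\delta\,\nu}{5\Gamma}\Big\}\ge\Big(\frac12-\delta\Big)\min\Big\{1,\frac{\sqrt\delta\,\nu}{5\Gamma}\Big\}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:tol}}

Put $\delta=(1/2-\epsilon)/2$, so that $1/2-\delta>\epsilon$.

\paragraph{Proof of (i) and (ii).} Apply Theorem~\ref{thm:upper} on $P$ itself, with $\epsilon/6$ in place of $\epsilon$. Use $d_1=d-1$ projections for (i), and $d_1=\lfloor\log_2T\rfloor$ for (ii). There is a constant $c_\epsilon>0$ such that the expected error is at most $\epsilon/2$ whenever $\nu\le c_\epsilon\min\{1,\gamma\sqrt{d_1}\}$. By Markov's inequality, every such $\nu$ is tolerated.

Conversely, a rule in (i) is a $(6d,d)$-scheme by Lemma~\ref{lem:order}, and a rule in (ii) is a $(\lfloor\log_2T\rfloor,0)$-scheme. Let $\nu_0$ be the corresponding value in Theorem~\ref{thm:lower}. If $\nu_0\le\delta$, the theorem shows that at noise $\nu_0$ the rule fails with probability at least $1-1/e>1/2$, so the tolerance is at most $\nu_0$. Otherwise the tolerance is at most $1\le\nu_0/\delta$.

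\paragraph{Proof of (iii).} Note that $\nu/\Gamma=\min\{\nu,\sqrt{\nu/d}\}/\gamma$. By Theorem~\ref{thm:pca}(a), $\nu$ is tolerated if $\nu\le\epsilon/4$ and $\nu\le\max\{\epsilon\gamma/12,\ \epsilon^2\gamma^2d/144\}$.

Conversely, put $\nu=(25/\delta)(\gamma+\gamma^2d)$, so that $\nu/\Gamma\ge5/\sqrt\delta$. If $\nu\le\delta$, then $\Gamma\le\delta^{3/2}/5$, and Theorem~\ref{thm:pca}(b) forces error at least $1/2-\delta$. So this $\nu$ is not tolerated. Otherwise the tolerance is at most $1\le\nu/\delta$. \qed

\end{document}
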